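# Random Shell Codes Are Optimal to Every Polynomial Order on Rician Block-Fading Channels with a Per-Block Power Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-antenna Rician block-fading channel without *a priori* channel state information, with equal energy in every coherence block and under the average error criterion. The SNR, the Rician factor and the block size are fixed, the capacity is assumed positive, and the number $\ell$ of blocks grows. We prove a converse bound that differs from the error probability of random shell codes by $O(\ell^{-K})$, for every $K$ and uniformly in the code size. At a fixed error probability, random coding therefore attains the maximum coding rate up to $O(\ell^{-K})$. At a fixed rate strictly between the critical rate and capacity, it attains the minimum error probability up to a factor $1+O(\ell^{-K})$. The same holds within the class of pilot-assisted codes. The implied constants are not explicit.

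## I. Introduction

Links that carry short packets under strict reliability targets are benchmarked by the *maximum coding rate* $R^*$ at a given blocklength and error probability. For the Rician block-fading channel without channel state information (CSI), Östman, Durisi and Ström [1] enclosed $R^*$ between a random-coding bound and a hypothesis-testing converse. Such bounds leave a gap, and they do not reveal whether a well-designed code could gain a part of it.

In this paper, we show that the possible gain over exactly evaluated random coding decays faster than every power of the number of coherence blocks, when the other channel parameters are fixed.

*Relevant prior art:* The main results of [1, Ths. 1 and 2] specialize the dependence-testing bound and the min-max converse of [2, Ths. 17 and 27]. A sharper achievability bound was given in [3]. For Rayleigh fading, high-SNR normal approximations appear in [4], [5]. The saddlepoint analysis in [6] determines $R^*$ up to $O(\ell^{-1}\log\ell)$, as well as the error exponent above the critical rate.

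Finer results exist without fading, but they still leave a constant gap in the logarithm of the code size. The gap is one nat for weakly symmetric discrete channels under regularity conditions [7], and Euler's constant for the Gaussian channel [8].

The closest work in method concerns Gaussian comparison inequalities. Hoehner and Kur [9] used Šidák's inequality [10] to show that random caps are asymptotically optimal among antipodal partial coverings of the sphere, for $e^{o(\sqrt d)}$ caps in dimension $d$. Mulgund [11] proved a one-sided comparison for Gaussian maxima. These inequalities apply to flat slabs and half-spaces. The relevant sets here are curved, and neglecting their curvature introduces a polynomial error.

*Contributions:* Let $\epsilon^*(M)$ be the minimum error probability with $M$ codewords, and let $\epsilon_{\rm rc}(M)$ be the average error probability of random shell codes under maximum-likelihood (ML) decoding. For the model of [1], with fixed parameters and positive capacity, we prove that for every $K$ and every $\tau\in[0,1)$,

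$$0\le \epsilon_{\rm rc}(M)-\epsilon^*(M)\le C\,\ell^{-K}M^{\tau}e^{-\ell E_0(\tau)} .\tag{1}$$

Here $E_0$ is Gallager's function, $E_0(0)=0$, and $C$ does not depend on $\ell$ or $M$. At a fixed error probability, (1) reduces the gap between achievability and converse in $R^*$ to $O(\ell^{-K})$. We also show that the min-max converse cannot give (1), whatever its auxiliary output distribution.

The main tool is a Gaussian inequality for slightly curved half-spaces, whose proof borrows several ideas. The interpolation is that of Plackett [12] and Slepian [13]. The removal of negative correlations is modeled on Talagrand's positivity principle [14]. Moments of inner products are controlled by tensor norms, as for spherical designs [15]. The idea that invariance under added noise should force Poisson statistics comes from [16].

*Notation:* We write $\gamma$ for the standard Gaussian measure on $\mathbb R^n$, and $\varphi$, $\Phi$, $Q$ for the scalar Gaussian density, distribution function and tail. Tensors carry the Hilbert–Schmidt norm, and $\log$ is the natural logarithm. We set $L=\log^2\ell$.

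Positive constants $c,C,C_d$ may depend on the channel parameters and on other quantities declared fixed. They never depend on $\ell$, on the code, or on the number of sets in a family. A quantity is *negligible* if it is $O(\ell^{-A})$ for every $A$, with the same uniformity. In proofs, $\ell$ is taken large.

## II. System Model

As in [1], a packet of length $n=n_c\ell$ occupies $\ell$ coherence blocks:

$$Y_k=H_kx_k+W_k,\qquad k=1,\dots,\ell .$$

The variables $H_k\sim\mathcal{CN}(\mu_H,\sigma_H^2)$ and $W_k\sim\mathcal{CN}(0,I_{n_c})$ are independent, with $\mu_H=\sqrt{\kappa/(1+\kappa)}$ and $\sigma_H^2=1/(1+\kappa)$. We fix $n_c$, the Rician factor $\kappa\ge0$ and the SNR $\rho>0$. **We assume throughout that $\kappa>0$ or $n_c\ge2$.** In the remaining case the capacity is zero.

**Definition 1.** A code of size $M$ consists of $M$ codewords in $\mathbb C^n$, each block of which has squared norm $n_c\rho$, and a decoder. The infimum of the average error probability over such codes is $\epsilon^*(M)$. We set $M^*=\max\{M:\epsilon^*(M)\le\epsilon\}$ and $R^*=n^{-1}\log_2M^*$.

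The channel density $f(y|x)$ is a constant times

$$\prod_{k=1}^{\ell}\exp\left(-\|y_k\|^2+\frac{\sigma_H^2|x_k^{\mathsf H}y_k|^2+2\mu_H\operatorname{Re}(x_k^{\mathsf H}y_k)}{1+\sigma_H^2n_c\rho}\right).\tag{2}$$

The group $\mathcal U$ of block-diagonal unitary matrices acts transitively on the admissible codewords, and $f(Uy|Ux)=f(y|x)$ for $U\in\mathcal U$. Let $P$ be the invariant (shell) distribution on codewords, and let $\bar X\sim P$. Define

$$q_w(y)=\Pr\{f(y|\bar X)>w\},\qquad q(x,y)=q_{f(y|x)}(y).$$

The derivative of $\log f$ with respect to the phase of a scalar entry $y_i$ is a nonzero multiple of

$$\operatorname{Im}\Big[\bar x_iy_i\Big(\mu_H+\sigma_H^2\sum_{i'\ne i}x_{i'}\bar y_{i'}\Big)\Big],\tag{3}$$

where $i'$ runs over the same block. This is nonzero almost everywhere. Hence, for almost every $y$, the function $f(y|\cdot)$ is analytic and nonconstant on the codewords. Ties therefore have probability zero, and $q(\bar X,y)$ is uniform on $[0,1]$.

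For $\tau\in[0,1)$ put $\beta=1/(1+\tau)$ and

$$\alpha(y)=\mathbb E[f(y|\bar X)^\beta],\qquad e^{-\ell E_0(\tau)}=\int\alpha(y)^{1+\tau}dy,\qquad \imath(x,y)=\log\frac{f(y|x)^\beta}{\alpha(y)} .$$

Both $q_w$ and $\alpha$ are $\mathcal U$-invariant. Markov's inequality gives $q_w\le\alpha w^{-\beta}$ and $q\le e^{-\imath}$. We shall use the probability measure

$$P_\tau(dx,dy)=e^{\ell E_0(\tau)}f(y|x)^\beta\alpha(y)^\tau P(dx)\,dy ,$$

which is the true input-output law when $\tau=0$. Under $P_\tau$ the blocks are i.i.d., and $\imath$ has mean $\ell E_0'(\tau)>0$. Moreover, $\|Y_k\|^2$ has an exponential tail, because $\alpha^{1+\tau}\le\mathbb E f(\cdot|\bar X)$ in each block.

## III. Finite-Blocklength Bounds on $R^*$

### A. Two Auxiliary Lemmas

**Definition 2.** A *$(v,\delta)$-cap* is a set

$$A=\{\xi\in\mathbb R^n:\langle e,\xi\rangle>a+b(\xi)\},$$

where $\|e\|=1$, $c\sqrt v\le a\le C\sqrt v$, and $b$ is smooth and constant along $e$. We require that, everywhere, $|b|\le C\delta$ and $\|\nabla^db\|\le C_d\delta^d$ for all $d\ge1$.

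Set $v_0=\ell^{0.01}$ and $\delta_0=\ell^{-0.12}$. The first lemma says that caps cover hardly more than independent events would. It is proved in the Appendix.

**Lemma 1.** Fix an integer $K\ge1$ and the constants in Definition 2. Every finite family of $(v_0,\delta_0)$-caps satisfies

$$\gamma\Big(\bigcap_jA_j^c\Big)\ge \exp\Big(-\sum_j\gamma(A_j)\Big)-C\ell^{-K}.\tag{4}$$

The second lemma produces caps from the channel by perturbing the output phases. Let $\varsigma=\sqrt{v_0/\ell}$, and let $y^\xi$ have entries $y_ie^{\mathrm i\varsigma\xi_i}$. Put

$$A(x,y,w)=\{\xi\in\mathbb R^n: f(y^\xi|x)>w\},\qquad w>0,$$

and define the probability measure

$$\tilde P(dx,dy,dw,d\xi)=\beta e^{\ell E_0(\tau)}\alpha(y)^\tau w^{\beta-1}\,1_{A(x,y,w)}(\xi)\,P(dx)\,dy\,dw\,\gamma(d\xi).\tag{5}$$

**Lemma 2.** Fix $\tau\in[0,1)$. There is a set $\mathcal T$ of triples $(x,y,w)$, with $\tilde P(\mathcal T^c)$ negligible, such that for each triple in $\mathcal T$ some $(v_0,\delta_0)$-cap $\tilde A$ satisfies $\gamma(A(x,y,w)\triangle\tilde A)\le e^{-\sqrt\ell}$.

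*Proof:* Let $g(\xi)=\log f(y^\xi|x)$ and $\theta=\nabla g(0)$. Under $\tilde P$, the vector $\xi\sim\gamma$ is independent of $(x,y^\xi)\sim P_\tau$.

The quantity $\|\theta\|^2/\varsigma^2$ is a sum of $\ell$ i.i.d. terms, the $k$th at most $C(1+\|y_k\|^2)^2$. By (3) and dominated convergence, their mean tends to a positive limit. Apply Hoeffding's inequality after truncating the terms at $CL^2$. Outside a negligible event, we obtain

$$\max_k\|y_k\|^2\le L,\qquad cv_0\le\|\theta\|^2\le Cv_0 .$$

Fix such a pair $(x,y)$. By (2), $g$ is a sum of functions of one block each, whose partial derivatives of order $d\ge1$ are at most $C_dL\varsigma^d$. Let

$$\bar g=\int g\,d\gamma,\qquad R(\xi)=g(\xi)-\bar g-\langle\theta,\xi\rangle .$$

Under $\gamma$, $R$ is a sum of $\ell$ independent centered terms bounded by $CL\varsigma^2(1+\|\xi_k\|^2)$. Bernstein's inequality gives $\gamma(\Omega^c)\le e^{-\sqrt\ell}$ for $\Omega=\{|R|\le\delta_0,\ \|\xi\|^2\le2n\}$.

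We have $\|\nabla R\|\le CL\varsigma^2\|\xi\|$, and $\|\nabla^dR\|\le C_dL\sqrt\ell\,\varsigma^d$ for $d\ge2$. Thus $\|\nabla^dR\|\le C_d\delta_0^{2d}$ for all $d\ge1$ when $\|\xi\|^2\le4n$. Choose a smooth $\chi$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, and set

$$\tilde R=R\,\chi(R/\delta_0)\,\chi\big(\|\xi\|^2/(2n)\big).$$

Then $\tilde R=R$ on $\Omega$. The $d$th derivative of the last factor has norm at most $C_d\ell^{-d/4}$. Hence $|\tilde R|\le C\delta_0$ and $\|\nabla^d\tilde R\|\le C_d\delta_0^d$ everywhere.

With $e=\theta/\|\theta\|$ and $a=(\log w-\bar g)/\|\theta\|$, let

$$\tilde A=\{\xi:\langle e,\xi\rangle>a-\tilde R(\xi)/\|\theta\|\}.$$

This set agrees with $A(x,y,w)$ on $\Omega$. Its boundary is the graph over $e^\perp$ of $a+b$, where

$$b(\eta)=-\tilde R\big(\eta+(a+b(\eta))e\big)/\|\theta\| .$$

Implicit differentiation and induction on $d$ give the bounds on $b$ in Definition 2.

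It remains to locate $a$. Under $\tilde P$ and given $(x,y)$, the law of $\xi$ is $\gamma$ tilted by $e^{\beta(g-\bar g)}$, and $\beta(g(\xi)-\log w)$ is standard exponential. The functions $e^{\beta(g-\bar g)}$ and $e^{\beta\langle\theta,\cdot\rangle}$ have $\gamma$-mean at least $1$ and $L^2(\gamma)$-norm at most $e^{CLv_0}$. By Cauchy–Schwarz, $\Omega^c$ is negligible under both tilts. On $\Omega$, the two tilted densities agree within a constant factor.

The second tilt is $\mathcal N(\beta\theta,I)$. Hence $a=\beta\|\theta\|+O(L)$ outside a negligible event, so $a$ is of order $\sqrt{v_0}$. ∎

### B. A Noncoherent Lower Bound on $R^*$

The achievability bound is known [2, Th. 15]. We record the two forms that we need.

**Theorem 1 (Random-coding bound).** With $(X,Y)\sim P_0$, we have $\epsilon^*(M)\le\epsilon_{\rm rc}(M)$, where

$$1-\epsilon_{\rm rc}(M)=\mathbb E\big[(1-q(X,Y))^{M-1}\big]=\frac1M\iint\big[1-(1-q_w(y))^M\big]\,dw\,dy .\tag{6}$$

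*Proof:* The ML decoder of a code $x^{(1)},\dots,x^{(M)}$ succeeds with probability

$$\frac1M\int\max_jf(y|x^{(j)})\,dy=\frac1M\iint1\{\exists j:f(y|x^{(j)})>w\}\,dw\,dy .\tag{7}$$

Averaging (7) over independent shell codewords gives the second form. Conditioning on the transmitted codeword and the output gives the first. ∎

### C. An Upper Bound on $R^*$

The following is our main result.

**Theorem 2 (Converse to every polynomial order).** Fix $n_c$, $\kappa$ and $\rho>0$, with $\kappa>0$ or $n_c\ge2$. For every $K>0$ and $\tau\in[0,1)$ there is a constant $C$ such that, for all $\ell$ and $M$,

$$\epsilon^*(M)\ge\epsilon_{\rm rc}(M)-C\,\ell^{-K}M^\tau e^{-\ell E_0(\tau)} .$$

*Proof:* Gallager's bound $\epsilon_{\rm rc}(M)\le M^\tau e^{-\ell E_0(\tau)}$ [17] covers bounded $\ell$. Choose an integer $K'\ge K/(1-\tau)$, and take any code, with ML error probability $\epsilon$.

Let $U$ be Haar distributed on $\mathcal U$, and put $A_j=A(Ux^{(j)},y,w)$. Rotating the whole code or the output phases does not change (7). Hence

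$$1-\epsilon=\frac1M\iint\mathbb E_U\,\gamma\Big(\bigcup_jA_j\Big)\,dw\,dy .\tag{8}$$

Let $\Lambda=\sum_j\gamma(A_j)$, and let $\Lambda'$ be the part of this sum with $(Ux^{(j)},y,w)\notin\mathcal T$. Replace every other $A_j$ by the cap $\tilde A_j$ of Lemma 2. Since $\gamma(\tilde A_j)\ge e^{-Cv_0}$, each replacement has negligible relative error.

Let $\tilde\Lambda=\sum_j\gamma(\tilde A_j)$. Lemma 1 and the union bound give

$$\gamma\Big(\bigcup_j\tilde A_j\Big)-(1-e^{-\tilde\Lambda})\le\min\{C\ell^{-2K'},\tilde\Lambda^2\}\le C\ell^{-K'}\tilde\Lambda .$$

Consequently,

$$\gamma\Big(\bigcup_jA_j\Big)\le1-e^{-\Lambda}+\Lambda'+C\ell^{-K'}\Lambda .\tag{9}$$

Each $Ux^{(j)}$ has law $P$. Therefore $\mathbb E_U\Lambda=\lambda$ and $\mathbb E_U\Lambda'=\lambda\psi$, where $\lambda=Mq_w(y)$ and $\psi=\tilde P(\mathcal T^c\mid y,w)$. We now use (9) with Jensen's inequality, the union bound, and $(1-q_w)^M\le e^{-\lambda}$:

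$$\begin{aligned}\mathbb E_U\gamma\Big(\bigcup_jA_j\Big)-\big[1-(1-q_w)^M\big]&\le\lambda\min\{\lambda,\ \psi+C\ell^{-K'}\}\\&\le\lambda^{1+\tau}(\psi+C\ell^{-K'})^{1-\tau}.\end{aligned}$$

Since $\beta\tau=1-\beta$, we have $\lambda^{1+\tau}\le M^{1+\tau}q_w\alpha^\tau w^{\beta-1}$. By (5), this is a multiple of the $\tilde P$-density of $(y,w)$. Integrating and using (6) and (8), we obtain

$$\epsilon_{\rm rc}(M)-\epsilon\le\beta^{-1}M^\tau e^{-\ell E_0(\tau)}\,\mathbb E_{\tilde P}\big[(\psi+C\ell^{-K'})^{1-\tau}\big].$$

By concavity, the expectation is at most $(\tilde P(\mathcal T^c)+C\ell^{-K'})^{1-\tau}\le C\ell^{-K}$. ∎

### D. A Pilot-Assisted Upper Bound

For pilot-assisted transmission, [1, Th. 3] gives an achievability bound. Our argument provides a converse within this class of codes.

**Theorem 3 (Pilot-assisted converse).** Fix $1\le n_p<n_c$. Require the first $n_p$ entries of every block to equal $\sqrt\rho$, and allow arbitrary decoders. Let $P$ be uniform on the resulting codewords. Then Theorems 1 and 2 hold, with all quantities defined for this class and this $P$.

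*Proof:* Let $\mathcal U$ act on the data entries only, and perturb only their phases, so that $\xi$ has dimension $(n_c-n_p)\ell$. The action is transitive and preserves $f$. The expression (3) remains nonzero almost everywhere, since $n_c\ge2$. Together with (2), these are the only properties of the model used above. ∎

## IV. The Gap Between the Bounds

### A. Fixed Error Probability and Fixed Rate

**Corollary 1.** In the setting of Theorem 2 or Theorem 3, the following hold for every $K$ as $\ell\to\infty$.

(a) Fix $\epsilon\in(0,1)$, and let $M_{\rm rc}=\max\{M:\epsilon_{\rm rc}(M)\le\epsilon\}$. Then

$$R^*=n^{-1}\log_2M_{\rm rc}+O(\ell^{-K}).$$

(b) Fix $\tau\in(0,1)$, and let $M=\lceil e^{\ell E_0'(\tau)}\rceil$. Then

$$\epsilon^*(M)=\big(1-O(\ell^{-K})\big)\,\epsilon_{\rm rc}(M).$$

Part (b) covers every rate strictly between the critical rate $E_0'(1)$ and the capacity $E_0'(0)$, in nats per block.

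*Proof:* Suppose that $\tau\in[0,1)$ and $\log M=\ell E_0'(\tau)+O(\sqrt\ell)$. Under $P_\tau$, $\imath$ is a sum of i.i.d. nondegenerate terms with finite third moment. By the Berry–Esseen theorem, there is a constant $C_1$ such that

$$P_\tau\{1\le\imath-\log M\le C_1\}\ge2\ell^{-1/2}.$$

Given $Y$, the input has density $e^{\imath}$ with respect to $P$, and $q(\bar X,Y)$ is uniform. Hence $P_\tau\{\imath\le\log M+C_1,\ Mq<t\}\le e^{C_1}t$ for all $t>0$. Also $dP_0/dP_\tau=e^{\tau\imath-\ell E_0(\tau)}$. For small $c$, the event

$$\mathcal S=\{\imath\ge\log M+1,\ \ c\ell^{-1/2}\le Mq\le1\}$$

therefore satisfies

$$P_0(\mathcal S)\ge\ell^{-1/2}M^\tau e^{-\ell E_0(\tau)} .\tag{10}$$

By (6), $\epsilon_{\rm rc}(M)\ge c\ell^{-1}M^\tau e^{-\ell E_0(\tau)}$. Theorem 2 with exponent $K+1$ proves (b).

For (a), take $\tau=0$. We have $\epsilon_{\rm rc}(M)\le\mathbb E\min\{1,Me^{-\imath}\}$. The converse [1, Th. 2], whose proof also applies with pilots, gives $\epsilon^*(M)\ge P_0\{\imath\le\log M-t\}-e^{-t}$. By Chebyshev's inequality, both $\log M_{\rm rc}$ and $\log M^*$ equal $\ell E_0'(0)+O(\sqrt\ell)$. Between these two sizes, (10) gives

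$$\epsilon_{\rm rc}(M+1)-\epsilon_{\rm rc}(M)=\mathbb E[q(1-q)^{M-1}]\ge\frac{c}{M\ell}.$$

Now $\epsilon_{\rm rc}(M_{\rm rc}+1)>\epsilon$, whereas $\epsilon_{\rm rc}(M^*)\le\epsilon+C\ell^{-K-1}$ by Theorem 2. Summing over $M$ gives $\log(M^*/(M_{\rm rc}+1))\le C\ell^{-K}$. Since $1/M_{\rm rc}$ is exponentially small, (a) follows. ∎

### B. Comparison with the Min-Max Converse

For every auxiliary output distribution, the test $\{q\le1/M\}$ has false-alarm probability at most $1/M$ under the shell input. (The test rejects on the null set of outputs where ties matter.) Hence the min-max lower bound on the error probability is at most

$$P_0\{q>1/M\}=1-\frac1M\iint\min\{1,\lambda\}\,dw\,dy,\qquad\lambda=Mq_w(y).$$

It thus falls short of $\epsilon_{\rm rc}(M)$ by at least

$$\frac1M\iint\big[\min\{1,\lambda\}-1+(1-q_w)^M\big]dw\,dy\ \ge\ c\,\mathbb E\big[\lambda1\{\lambda\le1\}\big].$$

In the expectation, $(X,Y)\sim P_0$ and $w$ is uniform on $(0,f(Y|X))$.

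Let $\log M=\ell E_0'(0)+O(\sqrt\ell)$. On $\mathcal S\cap\{w\ge f(Y|X)/e\}$ we have $c\ell^{-1/2}\le\lambda\le1$. By (10), the shortfall is at least $c/\ell$, whereas that of Theorem 2 is $O(\ell^{-K})$.

### C. Conclusion

For fixed channel parameters and a fixed error probability, $R^*$ and the rate of random shell codes agree to every polynomial order in $\ell$. Any expansion of one to a fixed order is therefore an expansion of the other. We have not computed the coefficients.

The constants in Theorem 2 are not explicit, so we claim no numerical improvement at the blocklength $168$ considered in [1]. Growing coherence blocks are not covered, and neither is relative accuracy at or below the critical rate.

## Appendix: Proof of Lemma 1

### A. Preliminaries

Write $p_j=\gamma(A_j)$, $\Lambda=\sum_jp_j$ and $r_{jk}=\langle e_j,e_k\rangle$. Whenever we prove (4), we may assume $\Lambda\le L$, since otherwise $e^{-\Lambda}$ is negligible.

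All caps below have $v\le v_0$ and $\delta\le\ell^{-0.1}$. Each lies between the half-spaces with thresholds $a_j\pm C\delta$. Hence $p_j=(1+o(1))Q(a_j)$ and

$$\Pr\{\langle e_j,\xi\rangle>a_j+t\mid\xi\in A_j\}\le Ce^{-a_jt},\qquad t\ge0.\tag{11}$$

Let $\xi,\tilde\xi$ be standard Gaussian vectors with cross-covariance $uI$. Chernoff bounds with parameters $(a_j,a_k)$ and $(a_j/2,a_j/2)$ give

$$\Pr\{\xi\in A_j,\ \tilde\xi\in A_k\}\le Cv\,p_jp_k\,e^{ur_{jk}a_ja_k},\tag{12}$$

$$\Pr\{\xi\in A_j,\ \tilde\xi\in A_j\}\le C\sqrt v\,p_j\,e^{-(1-u)a_j^2/4}.\tag{13}$$

If $\xi=\sqrt u\,\eta+s\xi'$, with $s=\sqrt{1-u}$ and independent $\eta,\xi'\sim\gamma$, then

$$\langle e_j,\xi'\rangle=s\langle e_j,\xi\rangle+\sqrt u\,G,\tag{14}$$

where $G$ is standard normal and independent of $\xi$.

From now on, set

$$d_0=12K,\quad v=v_0^{1/(3d_0)},\quad\delta=\ell^{-0.1},\quad r_-=v^{-2d_0-2},\quad r_+=v^{-1-1/(4d_0)} .$$

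Then $\delta\ll r_-\ll r_+$. We call a pair $j\ne k$ *opposed* if $r_{jk}<-r_-$, *near* if $r_{jk}>r_+$, and *far* otherwise.

**Lemma 3.** Inequality (4) holds for every finite family of $(v,\delta)$-caps with $\sum_{\rm opposed}p_jp_k\le e^{-L}$.

### B. Reduction to Lemma 3

Take a family of $(v_0,\delta_0)$-caps, and write $\xi=\sqrt u\,\eta+s\xi'$ with $s^2=1-u=v/v_0$. Given $\eta$, the event $\xi\in A_j$ reads

$$\langle e_j,\xi'\rangle>a_j'+b_j(\sqrt u\,\eta+s\xi')/s,\qquad a_j'=(a_j-\sqrt u\langle e_j,\eta\rangle)/s .$$

Let $p_j(\eta)$ be its conditional probability. The last term in the inequality satisfies the bounds of Definition 2 with parameter $\delta$.

We have $a_j'=\langle e_j,\xi'\rangle+(a_j-\langle e_j,\xi\rangle)/s$. By (11) and (14), given $\xi\in A_j$, this equals $sa_j+O(L)$ outside a negligible event. Discard the indices with $a_j'\notin[sa_j/2,2sa_j]$. Their total mass $\sum p_j(\eta)$ has negligible mean, and the remaining sets are $(v,\delta)$-caps in $\xi'$.

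By (12),

$$\mathbb E\sum_{\rm opposed}p_j(\eta)p_k(\eta)\le Cv_0L^2e^{-cr_-v_0},\qquad r_-v_0=v^{d_0-2}.$$

So the hypothesis of Lemma 3 fails with negligible probability. Apply Lemma 3 given $\eta$, and restore the discarded sets by the union bound. Lemma 1 follows from $\mathbb E\exp(-\sum_jp_j(\eta))\ge e^{-\Lambda}$.

### C. Proof of Lemma 3

We interpolate from independent events to the given ones. Near pairs can only increase the probability that no event occurs. We show that the possible loss from far pairs at the end of the interpolation is covered by a convexity gain accumulated earlier.

*Step 1: Interpolation.* Let $\xi$ and all $\xi_j'$ be independent with law $\gamma$. For $u\in[0,1]$, put

$$s=\sqrt{1-u},\qquad\xi_j=\sqrt u\,\xi+s\xi_j',\qquad V(u)=\Pr\{\xi_j\notin A_j\text{ for all }j\}.$$

We must bound $V(1)$ from below. The difference between $V(0)=\prod_j(1-p_j)$ and $e^{-\Lambda}$ is negligible. Set $u_0=1-v^{-1/2}$ and $u_1=1-\ell^{-2K-4}$.

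The function $\langle e_j,\cdot\rangle-a_j-b_j$ is $2$-Lipschitz. Its density under $\gamma$ is at most $C\sqrt v\,p_j$ on $[-\delta,\delta]$. At $u=u_1$ we have $\|\xi_j-\xi\|\le\ell^{-K-1}$, except with probability at most $e^{-\ell}$. There are at most $Le^{Cv}$ sets, so a union bound gives

$$|V(1)-V(u_1)|\le C\ell^{-K}.\tag{15}$$

We henceforth take $u\le u_1$.

Let $\mathcal D_{jk}=\nabla_j\cdot\nabla_k$, where $\nabla_j$ differentiates the $j$th vector, and let $\mathcal D=\sum_{j<k}\mathcal D_{jk}$. The joint density $\gamma_u$ of the $\xi_j$ satisfies Plackett's identity $\partial_u\gamma_u=\mathcal D\gamma_u$ [12]. For a polynomial $\mathcal P$ in the commuting operators $\mathcal D_{jk}$, define

$$\langle\mathcal P\rangle_u=\int\Big(\prod_j1_{A_j^c}\Big)\,\mathcal P\gamma_u .$$

Then $V(u)=\langle1\rangle_u$ and $\frac d{du}\langle\mathcal P\rangle_u=\langle\mathcal P\mathcal D\rangle_u$.

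Put $G_j=\langle e_j,\xi_j'\rangle$ and $\eta_j=\xi_j-sG_je_j$. The $G_j$ are independent standard normals, independent of all the $\eta_k$. The event $\xi_j\in A_j$ is $G_j>z_j$, where

$$z_j=(a_j+b_j(\eta_j)-\langle e_j,\eta_j\rangle)/s .$$

Integrating out the $G_j$ gives $\langle\mathcal P\rangle_u=\mathbb E[\mathcal P\prod_j\Phi(z_j)]$, with derivatives taken in the $\eta_j$.

*Step 2: Size of the monomials.* A monomial $\mathcal P=\prod_{i=1}^m\mathcal D_{j_ik_i}$ defines a loop-free multigraph, with vertex degrees $d_j\ge1$. The number $m$ will always be bounded in terms of $K$. Put

$$\omega_j=\varphi(z_j)/\Phi(z_j),\qquad\zeta_j=-\log\Phi(z_j),\qquad Z=\sum_j\zeta_j .$$

By the chain rule, $\nabla^d\Phi(z_j)$ is a sum of tensor products of copies of $e_j$ and derivatives of $b_j$. The coefficients are bounded by $Cs^{-d}(1+|z_j|)^{d-1}\varphi(z_j)$.

An edge joining $e_j$ to $e_k$ contributes $r_{jk}$. Every other edge meets a derivative of some $b_j$, whose norm carries one factor $\delta$ per index. By Cauchy–Schwarz, a loop-free contraction of tensors is bounded by the product of their norms. Hence

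$$\Big|\mathcal P\prod_j\Phi(z_j)\Big|\le\frac{Ce^{-Z}}{s^{2m}}\prod_{i=1}^m(|r_{j_ik_i}|+\delta)\prod_{\text{vertices }j}(1+|z_j|)^{d_j-1}\omega_j .\tag{16}$$

Let $B=2s\max_ja_j+L$. We claim that each monomial may be restricted to the event that $Z\le L$ and $|z_j|\le B$ at all its vertices, with negligible total error over all monomials of degree $m$.

To see this, use $\omega_j\le C(1+|z_j|)\zeta_j$, and single out the vertex $j$ with the largest $|z_j|$. Summing over the other vertices costs at most $C(1+Z)^{2m}$, and $s^{-2m}$ is polynomial in $\ell$. There are two cases.

- The terms with $z_j>B$ contribute at most a polynomial in $\ell$ times
$$\sum_j\mathbb E\big[(1+z_j)^{2m}Q(z_j)1\{z_j>B\}\big]\le\sum_jp_j\,\mathbb E\big[(1+G_j)^{2m}1\{G_j>B\}\mid\xi_j\in A_j\big].$$
This is negligible by (11) and (14).
- For the other excluded terms, $Z>L$ and $|z_j|\le B+\sqrt{2Z}$, because $\zeta_j\ge z_j^2/2$ when $z_j<0$. The factor $e^{-Z}$ makes them negligible.

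This proves the claim. Now define

$$S=B/s,\qquad t_j=1\{|z_j|\le B\}\,\omega_j/B,\qquad\mathbb E^\circ[\,\cdot\,]=\mathbb E[e^{-Z}1\{Z\le L\}\,\cdot\,].$$

A restricted monomial is bounded by

$$CS^{2m}\prod_i(|r_{j_ik_i}|+\delta)\;\mathbb E^\circ\prod_{\text{vertices }j}t_j .$$

On $\{Z\le L\}$ we have $\sum_jt_j\le CL$. Each endpoint of an additional edge is either an existing vertex or a new one, so summing over both endpoints costs at most $CL^2$.

Moreover, $e^{-Z}t_jt_k\le CQ(z_j)Q(z_k)$. For opposed pairs, (12) then gives $\mathbb E^\circ[t_jt_k]\le Cvp_jp_k$. By hypothesis, the monomials that contain an opposed edge have a negligible sum. From here on we suppress negligible additive terms.

Let $\mathcal F$ and $\mathcal N$ be the sums of $\mathcal D_{jk}$ over far and near pairs, and put

$$\nu(u)=S^2\sum_{\text{near }j<k}r_{jk}\,\mathbb E^\circ[t_jt_k]\ge0 .$$

A single restricted edge equals $S^2\mathbb E^\circ[t_jt_k\langle e_j-\nabla b_j,e_k-\nabla b_k\rangle]$, and the inner product is $r_{jk}+O(\delta)$. Also $\mathbb E^\circ[1]\le V(u)$. We conclude that

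$$\langle\mathcal N\rangle_u\ge\tfrac12\nu(u),\qquad V'(u)\ge-CL^2r_-S^2\,V(u),\tag{17}$$

$$|\langle\mathcal F^m\rangle_u|\le C(L^2r_+S^2)^m,\qquad|\langle\mathcal F^m\mathcal N\rangle_u|\le C(L^2r_+S^2)^m\nu(u).\tag{18}$$

Finally, $S^2\le C(v+L^2/(1-u))$, so $\int_0^{u_1}S^2du\le Cv$.

*Step 3: Extrapolation of the far pairs.* Let $\vartheta=L^2vr_+=L^2v^{-1/(4d_0)}$. Fix $D\ge d_0$, depending only on $K$, such that $\vartheta^D\le\ell^{-K}$ for large $\ell$. Write

$$F_m(u)=\langle\mathcal F^m\rangle_u,\qquad F^*=\sum_{m=1}^D|F_m(0)|,\qquad N^*=\int_0^{u_1}\nu(u)\,du .$$

Iterating $F_m'=F_{m+1}+\langle\mathcal F^m\mathcal N\rangle$ gives

$$\begin{aligned}F_1(u')={}&\sum_{m=1}^D\left[\frac{(u')^{m-1}}{(m-1)!}F_m(0)+\int_0^{u'}\frac{(u'-u)^{m-1}}{(m-1)!}\langle\mathcal F^m\mathcal N\rangle_u\,du\right]\\&+\int_0^{u'}\frac{(u'-u)^{D-1}}{(D-1)!}F_{D+1}(u)\,du .\end{aligned}$$

Integrate over $u'\in[u_*,u_1]$, where $u_*\in\{0,u_0\}$. The kernel of order $m$ becomes at most $(1-u)^{m-1}\min\{1-u,1-u_*\}$. This compensates for the growth of $S$ near $u=1$, since

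$$S^2(1-u)\le Cv,\qquad S^2\min\{1-u,1-u_*\}\le Cv(1-u_*).$$

By (18), the last integral contributes at most $C\vartheta^D$, and

$$\Big|\int_{u_*}^{u_1}F_1\,du\Big|\le C(1-u_*)(F^*+\vartheta N^*)+C\ell^{-K}.\tag{19}$$

If $V(u_1)\ge V(0)$, the lemma follows from (15), so assume otherwise. By (17), $V'\ge F_1+\nu/2$. As $\vartheta\to0$, (19) with $u_*=0$ yields $N^*\le CF^*+C\ell^{-K}$. Then (19) with $u_*=u_0$ yields

$$V(u_1)\ge V(u_0)-Cv^{-1/2}F^*-C\ell^{-K}.\tag{20}$$

*Step 4: The coefficients at $u=0$.* At $u=0$ the $\eta_j$ are independent and $z_j=a_j+O(\delta)$. Define, at this value of $u$,

$$T_{j,d}=-\mathbb E\nabla^d\Phi(z_j),\qquad T_d=\sum_jT_{j,d},\qquad\Sigma=\sum_{d=1}^{d_0}\|T_d\|^2 .$$

Thus $T_{j,d}$ is the Gaussian mean of the distributional derivative $\nabla^d1_{A_j}$. We show that

$$F^*\le L^Cv^{1/4}e^{-\Lambda}\Sigma+C\ell^{-K}\qquad\text{if }\Sigma\le1.\tag{21}$$

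Put $h_{jk}=v(|r_{jk}|+\delta)$ and $\mathcal M=\sum_{j,k}p_jp_kh_{jk}^{d_0}$. The part of $T_{j,d}$ without derivatives of $b_j$ is $(1+o(1))a_j^dp_je_j^{\otimes d}$. Since $d_0$ is even, the contraction bound of Step 2 gives

$$\begin{aligned}\langle T_{j,d_0},T_{k,d_0}\rangle&\ge p_jp_kv^{d_0}\big[c\,r_{jk}^{d_0}-C\delta(|r_{jk}|+\delta)^{d_0-1}\big]\\&\ge p_jp_k\big[c\,h_{jk}^{d_0}-C(v\delta)^{d_0}\big].\end{aligned}$$

Summing over $j,k$, we get $\mathcal M\le C\Sigma+C\ell^{-1.1K}$.

By (16), a monomial of degree $m$ at $u=0$ is at most $Ce^{-\Lambda}h^m\prod_{\rm vertices}p_j$, where $h$ is the largest $h_{jk}$ on its edges.

- If $m\ge d_0$ and all edges are far, then $h\le1$, so $h^m\le h^{d_0}$.
- If $m<d_0$ and some edge is near, then $h\ge vr_+$, so $h^m\le v^{1/4}h^{d_0}$.

In either case, these monomials sum in absolute value to at most $L^Cv^{1/4}e^{-\Lambda}\mathcal M$. This bounds $|F_m(0)|$ for $m\ge d_0$, and $|F_m(0)-\langle\mathcal D^m\rangle_0|$ for $m<d_0$.

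It remains to bound $\langle\mathcal D^m\rangle_0$ for $m<d_0$. Up to sign, each monomial is a contraction of the tensors $T_{j,d_j}$, multiplied by $\prod(1-p_k)$ over the indices $k$ that are not vertices. Group the monomials by the shape of their multigraph. Because $\max_jp_j\le e^{-cv}$, we may replace that product by $e^{-\Lambda}$, and let different vertices carry the same index, at negligible cost.

Each of the boundedly many shapes then gives $e^{-\Lambda}$ times a loop-free contraction of at least two tensors $T_d$ with $d<d_0$. If $\Sigma\le1$, this is at most $e^{-\Lambda}\Sigma$ in absolute value. This proves (21).

*Step 5: The convexity gain.* At $u=u_0$, let

$$\pi_j=\Pr\{\xi_j\in A_j\mid\xi\},\qquad\Xi=\sum_j\pi_j-\Lambda,\qquad\Gamma=\mathbb E[e^{-\Xi}-1+\Xi].$$

Then $\mathbb E\Xi=0$ and $\Gamma\ge c\,\mathbb E\min\{\Xi^2,|\Xi|\}$. By (13), $\sum_j\mathbb E\pi_j^2$ is negligible. Since $\prod_j(1-\pi_j)\ge e^{-\sum_j\pi_j}-\sum_j\pi_j^2$, we obtain

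$$V(u_0)\ge e^{-\Lambda}(1+\Gamma).\tag{22}$$

For $1\le d\le d_0$, the Hermite component of $\Xi$ of degree $d$ has squared norm $u_0^d\|T_d\|^2/d!$. If it is nonzero, normalize it to a polynomial $\Pi$ with $\mathbb E\Pi^2=1$. Every such polynomial satisfies

$$\Pr\{|\Pi|>t\}\le C\exp(-ct^{2/d}),$$

with constants depending only on $d$ [18, Th. 6.7]. Also $\|\Xi\|_2\le\sum_j\sqrt{p_j}\le Le^{Cv}$. Hence the part of $\mathbb E[\Xi\Pi]$ on $\{|\Pi|>v^d\}$ is negligible. Splitting the rest according to whether $|\Xi|\le1$, we find

$$c\|T_d\|\le\mathbb E[\Xi\Pi]\le C\big(\sqrt\Gamma+v^{d_0}\Gamma\big).\tag{23}$$

*Step 6: Conclusion.* Suppose first that $\Gamma\le v^{-2d_0}$. Then (23) gives $\Sigma\le C\Gamma\le1$. By (20), (21) and (22),

$$V(u_1)\ge e^{-\Lambda}\big(1+\Gamma-L^Cv^{-1/4}\Gamma\big)-C\ell^{-K}\ge e^{-\Lambda}-C\ell^{-K}.$$

Suppose instead that $\Gamma>v^{-2d_0}$. Integrating the second inequality in (17) and using (22),

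$$V(u_1)\ge e^{-\Lambda}(1+v^{-2d_0})\exp\big(-CL^2v^{-2d_0-1}\big)-C\ell^{-K}\ge e^{-\Lambda}-C\ell^{-K}.$$

In both cases, (15) completes the proof. ∎

## References

[1] J. Östman, G. Durisi, and E. G. Ström, "Finite-blocklength bounds on the maximum coding rate of Rician fading channels with applications to pilot-assisted transmission," in *Proc. IEEE SPAWC*, 2017, arXiv:1705.02816.

[2] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[3] J. Östman, G. Durisi, E. G. Ström, M. C. Coşkun, and G. Liva, "Short packets over block-memoryless fading channels: Pilot-assisted or noncoherent transmission?" arXiv:1712.06387.

[4] A. Lancho, T. Koch, and G. Durisi, "On single-antenna Rayleigh block-fading channels at finite blocklength," arXiv:1706.07778.

[5] C. Qi and T. Koch, "On noncoherent multiple-antenna Rayleigh block-fading channels at finite blocklength," arXiv:2503.01504.

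[6] A. Lancho, J. Östman, G. Durisi, T. Koch, and G. Vazquez-Vilar, "Saddlepoint approximations for short-packet wireless communications," arXiv:1904.10442.

[7] P. Moulin, "The log-volume of optimal codes for memoryless channels, asymptotically within a few nats," arXiv:1311.0181.

[8] "Narrowing the fourth-order gap for the Gaussian channel under a maximal-power constraint," arXiv:2612.29212.

[9] S. Hoehner and G. Kur, "On the optimality of random partial sphere coverings in high dimensions," arXiv:2501.10607.

[10] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.

[11] A. Mulgund, "Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture," arXiv:2607.14087.

[12] R. L. Plackett, "A reduction formula for normal multivariate integrals," *Biometrika*, vol. 41, 1954.

[13] D. Slepian, "The one-sided barrier problem for Gaussian noise," *Bell Syst. Tech. J.*, vol. 41, 1962.

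[14] M. Talagrand, *Mean Field Models for Spin Glasses*, vol. II. Springer, 2011.

[15] P. Delsarte, J.-M. Goethals, and J. J. Seidel, "Spherical codes and designs," *Geom. Dedicata*, vol. 6, 1977.

[16] A. Ruzmaikina and M. Aizenman, "Characterization of invariant measures at the leading edge for competing particle systems," *Ann. Probab.*, vol. 33, 2005.

[17] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[18] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.
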